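\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,times}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\vol}{\mathop{\rm vol}\nolimits}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{proposition}{Proposition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Tight Convexification of Sparse Matrix Factorizations\\ and Other Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every polynomial model has a nearly optimal convex formulation at its typical points. Given a polynomial map of degree $d$ in $k$ variables, there is a norm which recovers the image of a randomly perturbed parameter exactly from $O(k\log kd)$ Gaussian measurements, and denoises it with squared error $O(\sigma^2k\log kd)$ at every noise level $\sigma$. The bound depends neither on the ambient dimension nor on the coefficients of the map, and it is sharp for $d\geqslant k$. In particular, a single norm on rectangular matrices is as accurate for dictionary learning as the parameter count suggests, up to a logarithm, for all dictionary sizes and sparsity patterns and without incoherence. We also show that the $\ell^1$-$\ell^2$ decomposition norms can be worse by a polynomial factor, however they are tuned. Our norms are shown to exist; we do not give an efficient way to compute them.
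\end{abstract}

\section{Introduction}

Dictionary learning~\cite{olshausen,elad} approximates a data matrix $Y\in\rb^{N\times P}$ by a product $X=UV^\top$, where $V\in\rb^{P\times M}$ holds $M$ dictionary elements and $U\in\rb^{N\times M}$ has a small number $K$ of nonzero entries. The model has $K+MP$ real parameters. Under boundedness assumptions, non-convex estimators that search over all factorizations have a squared error proportional to this number, up to logarithms~\cite{soni,klopp}.

Bach, Mairal and Ponce~\cite{bmp} asked whether this problem can be made convex without losing accuracy. They penalized $X$ by \emph{decomposition norms}, and found in denoising experiments that the non-convex approach wins when the coefficients are very sparse and the dictionary is small. They also stressed that a convex problem need not be tractable. Their work thus leaves a question which is separate from computation: does the loss come from the particular penalties, or from convexity itself?

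For sparse vectors and low-rank matrices, convex penalties match the parameter count up to a logarithm~\cite{crpw,almt,oh}. For richer models the evidence is mixed. Combinations of the $\ell^1$-norm and the trace norm are far from optimal on matrices that are both sparse and of low rank~\cite{ojfeh}. The norms of~\cite{rov} do better, but their statistical dimension was bounded only for a single factor. The best convex regularizer of a general model is studied in~\cite{tgv}, where it is identified for sparse and for low-rank models, and gaps between convex and Bayes estimators are proved in~\cite{cm}. For general polynomial models, it is known that a number of measurements of the order of the dimension determines the signal~\cite{bgmv}, but the decoder has to solve polynomial equations.

In this paper, we show that at typical points convexity costs at most a logarithmic factor, for \emph{every} polynomial model. The accuracy of a norm $\Omega$ at a point $x$ is governed by a number $\delta(\Omega,x)$, defined in \mysec{dimension}, which bounds both the normalized denoising error and the number of measurements needed for exact recovery. Our main result (Proposition~\ref{prop:main}) states that for every polynomial map $\Phi:\rb^k\to\rb^Q$ of degree $d$, there is a norm $\Omega$ such that
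\begin{equation}
\label{eq:intro}
\delta(\Omega,\Phi(w))\leqslant C\,k\log(kdB/\varepsilon)\quad\mbox{with probability at least }1-\varepsilon .
\end{equation}
Here $C$ is an absolute constant and $w$ is any random parameter whose size and coordinate densities are bounded, on average, by $B$. The norm does not depend on the law of $w$. For dictionary learning this gives $O((K+MP)\log NMP)$ when $B/\varepsilon$ is polynomial. To our knowledge, no convex penalty was known to achieve this order for overcomplete dictionaries down to zero noise.

Replacing the model by a grid cannot give \eq{intro}, since a grid at resolution $\sigma$ costs $k\log(1/\sigma)$. We have to treat the model as a curved set, whose widths in different directions may differ by arbitrary factors. We choose the penalty by semi-discrete optimal transport~\cite{aha}, and show that its subdifferentials are large by a volume argument of Alexandrov--Bakelman--Pucci type~\cite{cc}. This step is close in spirit to the Gaussian waist inequality~\cite{gromov}. We then cover most of the model by analytic charts to which the argument applies. The use of few controlled charts goes back to~\cite{yomdin}; ours must control each partial derivative relative to its own size.

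The rest of the paper proceeds as follows. \mysec{dimension} recalls the role of $\delta$. \mysec{patches} builds norms adapted to unions of curved patches, and \mysec{polynomial} covers polynomial models by such patches and proves \eq{intro}. In \mysec{dictionary} we return to dictionary learning and compare with decomposition norms.

\textbf{Notations} \hspace*{.2cm} We write $\|\cdot\|_2$ for the Euclidean norm of a real or complex vector or tensor, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The product $\ip{\cdot}{\cdot}$ is extended bilinearly to complex vectors. The standard Gaussian measure of a Euclidean space is $\gamma$, and $z$ is a standard Gaussian vector. The polydisc of radius $R$ is the set of complex vectors with $\|w\|_\infty<R$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Effective dimension of a convex penalty}
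\label{sec:dimension}

Let $f:\rb^Q\to\rb$ be convex, with subdifferential $\partial f$. We define its \emph{effective dimension} at $x$ as
$$
\delta(f,x)=\E\dist^2(z,\partial f(x)).
$$
This is the usual upper bound on the statistical dimension of the descent cone~\cite{almt}. Given an observation $y=x_0+\sigma z$, we consider the estimator
\begin{equation}
\label{eq:prox}
\hat x=\mathop{\rm argmin}_{x\in\rb^Q}\ \frac12\|y-x\|_2^2+\sigma f(x).
\end{equation}
The following facts are known.

\begin{proposition}
\label{prop:known}
{\rm (a)} For all $x$, \ $\E\|\hat x-x_0\|_2^2\leqslant\|x-x_0\|_2^2+\sigma^2\delta(f,x)$.

\noindent{\rm (b)} As $\sigma\to0$, \ $\sigma^{-2}\E\|\hat x-x_0\|_2^2$ tends to $\delta(f,x_0)$.

\noindent{\rm (c)} Let $f$ be a norm, let $t>0$, and let $A$ be a standard Gaussian matrix with at least $(\delta(f,x_0)^{1/2}+t)^2+1$ rows. With probability at least $1-e^{-t^2/2}$, the point $x_0$ is the unique minimizer of $f$ on $\{x:Ax=Ax_0\}$.
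\end{proposition}

\begin{proof}
Part (b) is \cite[Theorem 1.1]{oh}, and (c) follows from \cite[Corollary 3.3 and Proposition 3.6]{crpw}. For (a), let $g\in\partial f(x)$. Since $y-\hat x\in\sigma\partial f(\hat x)$, monotonicity gives
$$
2\ip{\hat x-x_0}{\hat x-x}\leqslant2\sigma\ip{z-g}{\hat x-x}\leqslant\sigma^2\|z-g\|_2^2+\|\hat x-x\|_2^2 .
$$
The left side equals $\|\hat x-x_0\|_2^2+\|\hat x-x\|_2^2-\|x-x_0\|_2^2$.
\end{proof}
We will use two inequalities, valid for any nonempty closed convex set $\cK$:
\begin{equation}
\label{eq:talagrand}
\dist^2(0,\cK)\leqslant\E\dist^2(z,\cK)\leqslant2\log(1/\gamma(\cK)).
\end{equation}
The first is Jensen's inequality. The second is Talagrand's transportation inequality~\cite{talagrand} applied to $\gamma$ conditioned on $\cK$.

\section{Norms adapted to curved patches}
\label{sec:patches}

\subsection{Patches}

For a power series $h$ in $r$ variables, with scalar or vector coefficients, let $[h]$ be the sum of the Euclidean norms of its coefficients. It bounds $\|h\|_2$ on $[-1,1]^r$.

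A \emph{patch} of dimension $r\geqslant0$ is a power series $\Psi$ in $r$ variables, with coefficients in $\rb^Q$ and convergent on a polydisc of radius larger than one, with the following properties. There are orthonormal vectors $e_0,\dots,e_r$ and numbers $s_1,\dots,s_r>0$ such that $\Psi(0)=e_0$, $\partial_j\Psi(0)=s_je_j$ and, for all $j,l$,
\begin{equation}
\label{eq:patch}
[\Psi-e_0]\leqslant\eta,\qquad[\partial_j\Psi-s_je_j]\leqslant\eta s_j,\qquad[\partial_l\partial_j\Psi]\leqslant\eta s_j,
\end{equation}
where $\eta=1/(8(r+1)^2)$. The first condition implies $\sum_js_j\leqslant\eta$. The ratios between the $s_j$ are unrestricted. The \emph{cone} of the patch is $\{t\Psi(y):t>0,\ y\in[-1,1]^r\}$.

The effect of a noise vector $g$ on the patch is measured by the seminorm
$$
\|g\|_\Psi=[\ip{g}{\Psi}]+\sum_{j=1}^r\frac1{s_j}\Big([\ip{g}{\partial_j\Psi}]+\sum_{l=1}^r[\ip{g}{\partial_l\partial_j\Psi}]\Big).
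$$
By \eq{patch}, it has the form $\sum_i|\ip{g}{h_i}|$ with $\sum_i\|h_i\|_2\leqslant r+2$. Convexity of the exponential then gives a bound which does not involve $Q$:
\begin{equation}
\label{eq:exp}
\E\exp\big(\|z\|_\Psi/(r+2)\big)\leqslant\E e^{|z_1|}\leqslant2e^{1/2}.
\end{equation}

\subsection{A packing inequality}

Given distinct points $x_1,\dots,x_I\in\rb^Q$ and values $a\in\rb^I$, we define the \emph{cells}
$$
\cK_i(a)=\{g\in\rb^Q:\ \ip{g}{x_{i'}-x_i}\leqslant a_{i'}-a_i\ \mbox{ for all }i'\}.
$$
They are the subdifferentials of the function $x_i\mapsto a_i$. The next proposition bounds their total volume in the directions tangent to a patch, regardless of the number of points.

\begin{proposition}
\label{prop:packing}
Let $\Psi$ be a patch of dimension $r$. Let $\mathcal{I}$ be a set of indices such that $x_i=t_i\Psi(y_i)$, with $t_i>0$ and $y_i\in[-1,1]^r$, for all $i\in\mathcal{I}$. The span $T_i$ of $\Psi(y_i),\partial_1\Psi(y_i),\dots,\partial_r\Psi(y_i)$ has dimension $r+1$. If $\Pi_i$ is the orthogonal projection on $T_i$, then for all $a$ and all $\Lambda>0$,
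$$
\sum_{i\in\mathcal{I}}\vol_{r+1}\Big(\Pi_i\big\{g\in\cK_i(a):\|g\|_\Psi\leqslant\Lambda\big\}\Big)\leqslant(8\Lambda)^{r+1}.
$$
\end{proposition}

\begin{proof}
Let $H(y)=\frac\Lambda2\sum_js_j\,y(j)^2$. Fix $i\in\mathcal{I}$ and $g\in\cK_i(a)$ with $\|g\|_\Psi\leqslant\Lambda$. On the cube $[-1,1]^r$ we have $\sum_l|\ip{g}{\partial_l\partial_j\Psi}|\leqslant\Lambda s_j$, so $G=\ip{g}{\Psi}+H$ is convex there by diagonal dominance. Let $y\mapsto b_0+\ip{b}{y}$ be its tangent affine function at $y_i$, that is,
$$
b_j=\ip{g}{\partial_j\Psi(y_i)}+\Lambda s_j\,y_i(j),\qquad b_0=G(y_i)-\ip{b}{y_i}.
$$
Then $|b_j|\leqslant2\Lambda s_j$ and $|b_0|\leqslant\Lambda+\frac52\Lambda\sum_js_j\leqslant2\Lambda$. For $i'\in\mathcal{I}$, put $\tilde a_{i'}=a_{i'}+t_{i'}H(y_{i'})$ and $\xi_{i'}=(t_{i'},t_{i'}y_{i'})$. The definition of the cell and the convexity of $G$ give
$$
\tilde a_{i'}-\tilde a_i\geqslant t_{i'}G(y_{i'})-t_iG(y_i)\geqslant\ip{(b_0,b)}{\xi_{i'}-\xi_i}.
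$$
The $\xi_i$ are distinct, because the $x_i$ are. The sets of vectors $(b_0,b)$ obtained from two different indices therefore lie on opposite sides of a hyperplane. Hence the sets of vectors $(b_0,b_1/s_1,\dots,b_r/s_r)$ overlap in measure zero. They lie in $[-2\Lambda,2\Lambda]^{r+1}$, so their volumes add up to at most $(4\Lambda)^{r+1}$.

For fixed $i$, the map $g\mapsto(b_0,b_1/s_1,\dots,b_r/s_r)$ is affine. After row operations of determinant one, its linear part has rows $\Psi(y_i)$ and $\partial_j\Psi(y_i)/s_j$. These are within $\eta$ of $e_0,\dots,e_r$, so all $r+1$ singular values of this matrix exceed $1/2$. The map thus factors through $\Pi_i$ and multiplies volumes in $T_i$ by at least $2^{-r-1}$.
\end{proof}

\subsection{From patches to a norm}

A cell of given Gaussian measure which is thin in the tangent directions must have a large slice in the normal directions. We now turn this remark into a norm.

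\begin{proposition}
\label{prop:norm}
Let $(\Psi_c)$ be a finite or countable family of patches in $\rb^Q$, with dimensions $r_c$ and weights $\pi_c>0$ such that $\sum_c\pi_c\leqslant1$. There is a norm $\Omega$ such that, for all $c$ and all $x$ in the cone of $\Psi_c$,
$$
\delta(\Omega,x)\leqslant C(r_c+1)\log(r_c+2)+C\log(1/\pi_c).
$$
\end{proposition}

\begin{proof}
Finitely many affine patches of dimension $Q-1$ have cones covering $\rb^Q\setminus\{0\}$. After dividing the weights by four, we may add these to the family, and also assume that $-\Psi_c$ belongs to the family with the same weight as $\Psi_c$. Define the cost
$$
\beta_c=r_c+5+2(r_c+3)\log\big(8(r_c+3)^2\big)+4\log(1/\pi_c).
$$
Assign each $x\neq0$ to a patch of least cost whose cone contains it, and call this cost $\beta(x)$. The function $\beta$ is bounded, and $\beta(tx)=\beta(x)$ for $t\neq0$.

\emph{Step 1: a bound on average.} Fix distinct nonzero points $x_1,\dots,x_I$, and put $\Delta_i(a)=\E\dist^2(z,\cK_i(a))$, which is infinite for an empty cell. We claim that for every probability vector $\mu$ with positive entries, there is $a$ such that
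\begin{equation}
\label{eq:average}
\sum_i\mu_i\Delta_i(a)\leqslant\sum_i\mu_i\beta(x_i).
\end{equation}
As in~\cite{aha}, let $a$ minimize $\E\max_i(\ip{z}{x_i}-a_i)+\ip{\mu}{a}$. This function is convex, differentiable, and coercive modulo constant vectors. The cells $\cK_i=\cK_i(a)$ partition $\rb^Q$ up to a null set, and stationarity reads $\gamma(\cK_i)=\mu_i$.

Write each $x_i$ as a point of the cone of its patch, of dimension $r$ say. Take $T_i$ as in Proposition~\ref{prop:packing}, and let
$$
p_i=\sup_{t\in T_i}\ e^{-\|t\|_2^2/2}\,\gamma\big(\{h\in T_i^\perp:t+h\in\cK_i\}\big)>0,
$$
where $\gamma$ is the Gaussian measure of $T_i^\perp$. We bound the distance to $\cK_i$ by the distance to its slice above $t$, and apply \eq{talagrand} in $T_i^\perp$. This gives
\begin{equation}
\label{eq:slice}
\Delta_i(a)\leqslant r+1+2\log(1/p_i).
\end{equation}
By Fubini's theorem, we also have $\gamma(A)\leqslant p_i\vol_{r+1}(\Pi_iA)$ for every convex $A\subset\cK_i$.

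Now let $i$ be the random index of the cell containing $z$, which has law $\mu$. Let $\Psi,r,\pi$ be the patch assigned to $x_i$, its dimension and its weight, and let $\Lambda=1+\lfloor\|z\|_\Psi\rfloor$. By Proposition~\ref{prop:packing}, the integral of $1/p_i$ over the event where $\Psi$ and $\Lambda$ take given values is at most $(8\Lambda)^{r+1}$. Summing over these values yields $\E\big(\pi\,p_i^{-1}(8\Lambda)^{-r-3}\big)\leqslant1$. By Jensen's inequality,
$$
\E\log(1/p_i)\leqslant\E\big(\log(1/\pi)+(r+3)\log(8\Lambda)\big).
$$
Put $u=\Lambda/(r+2)$. Since $\log t\leqslant t$, we have $(r+3)\log(8\Lambda)\leqslant(r+3)\log(8(r+3)^2)+u$. Summing \eq{exp} over the patches gives $\E(\pi e^u)\leqslant2e$, hence $\E u\leqslant2+\E\log(1/\pi)$. Together with \eq{slice}, this proves \eq{average}.

\emph{Step 2: a bound at each of finitely many points.} Each $\Delta_i$ is convex, because the set $\{(a,g):g\in\cK_i(a)\}$ is convex. So the set $\mathcal{T}$ of vectors $t\in\rb^I$ that dominate $\Delta(a)$ entrywise for some $a$ is a nonempty convex subset of $\rb_+^I$. Suppose that it misses the open set $\{t:t_i<\beta(x_i)+1\mbox{ for all }i\}$. Separation gives a probability vector $\mu$ with $\ip{\mu}{t}\geqslant\sum_i\mu_i\beta(x_i)+1$ on $\mathcal{T}$. After adding a small constant to all entries of $\mu$ and renormalizing, we still have $\ip{\mu}{t}>\sum_i\mu_i\beta(x_i)$ on $\mathcal{T}$, which contradicts \eq{average}. Hence some $a$ satisfies $\Delta_i(a)\leqslant\beta(x_i)+1$ for all $i$.

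\emph{Step 3: all points.} Choose a sequence of distinct nonzero points which contains a dense subset of each cone, and apply Step 2 to its first $I$ terms. Let $L^2=1+\sup\beta$. By \eq{talagrand}, each cell contains a vector of norm at most $L$, so $x_i\mapsto a_i$ is $L$-Lipschitz. Extend it to an $L$-Lipschitz function on $\rb^Q$ and subtract its value at zero. Along a subsequence $I\to\infty$, these functions converge locally uniformly to some $f$.

For fixed $i$, every limit point $g$ of elements of the $i$-th cells satisfies $f\geqslant f(x_i)+\ip{g}{\cdot-x_i}$ on a dense set, hence everywhere. So $f$ has subgradients on a dense set and is convex, and Fatou's lemma gives $\delta(f,x_i)\leqslant\beta(x_i)+1$. The same argument shows that $\delta$ is jointly lower semicontinuous in the convex function and in the point. Therefore $\delta(f,x)\leqslant\beta(x)+1$ for all $x\neq0$.

\emph{Step 4: homogeneity.} Consider all convex $L$-Lipschitz functions which vanish at zero and satisfy this last bound. They form a nonempty convex set, compact for locally uniform convergence. It is preserved by the commuting continuous linear maps $f\mapsto f(t\,\cdot)/|t|$, $t\neq0$. By the Markov--Kakutani theorem, it contains a common fixed point $f$, which is a seminorm. The norm $\Omega=f+\|\cdot\|_2$ satisfies $\delta(\Omega,x)\leqslant2\delta(f,x)+2$.
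\end{proof}

\section{Polynomial models}
\label{sec:polynomial}

Let $\Phi:\rb^k\to\rb^Q$ be a nonzero polynomial map of degree at most $d$, where $k,d\geqslant1$. We denote its Jacobian by $\Phi'$ and put $n=(k+1)d$.

\subsection{A condition number}

The singular values of $\Phi'$ can be arbitrarily small at all points. What matters for us is only their relative rate of change. For $0\leqslant j\leqslant k$, consider the linear map between exterior powers
$$
W_j(w):\ \xi_1\wedge\dots\wedge\xi_j\ \mapsto\ \Phi(w)\wedge\Phi'(w)\xi_1\wedge\dots\wedge\Phi'(w)\xi_j ,
$$
with $W_0=\Phi$. Its entries are polynomials of degree at most $n$. Let $r$ be the largest $j$ such that $W_j$ is not identically zero. For $j\leqslant r$, the function $q_j=\tr\big((W_j^\top W_j)^k\big)$ is a nonzero polynomial of degree at most $2kn$. The domain of $W_j$ has dimension at most $2^k$, so on $\rb^k$,
\begin{equation}
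\label{eq:schatten}
\|W_j\|_{\rm op}^{2k}\leqslant q_j\leqslant2^k\|W_j\|_{\rm op}^{2k}.
\end{equation}
In analogy with Smale's invariant for Newton's method~\cite{bcss}, we define
$$
\kappa(w)=1+\|w\|_2+\sum_{j=0}^r\ \sum_{l=0}^{\deg q_j-1}\frac{\|\nabla^{l+1}q_j(w)\|_2}{\|\nabla^lq_j(w)\|_2}.
$$
Here $\nabla^l$ is the tensor of derivatives of order $l$, and $\kappa(w)=+\infty$ if a denominator vanishes.

For $B\geqslant2$, we say that a random vector $w$ is \emph{$B$-spread} if $\E\|w\|_2\leqslant B$ and $w$ has a density $\varphi$ with $\int\sup_{w_i}\varphi(w)\prod_{l\neq i}dw_l\leqslant B$ for each $i$. The second condition holds when the coordinates are independent with densities at most $B$, and also when $\int|\partial_i\varphi|\leqslant B$ for all $i$. As in smoothed analysis~\cite{st}, one may take any point of the unit ball and add Gaussian noise of standard deviation $\rho\leqslant1$; then $B=2k/\rho$ is enough.

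\begin{proposition}
\label{prop:kappa}
If $w$ is $B$-spread, then $\E\,\kappa(w)^{1/2}\leqslant n^CB^{1/2}$.
\end{proposition}

\begin{proof}
A real variable $t$ with density at most $b$ satisfies $\E|t-\zeta|^{-1/2}\leqslant3b^{1/2}$ for every complex $\zeta$. Let $p$ be a nonzero scalar polynomial. On almost every line parallel to the $i$-th axis, $|\partial_ip/p|^{1/2}\leqslant\sum_\zeta|w_i-\zeta|^{-1/2}$, where the sum is over the roots on that line. Conditioning on the other coordinates and using Jensen's inequality, we get $\E|\partial_ip/p|^{1/2}\leqslant3B^{1/2}\deg p$.

Next, for vectors $u$ and $v\neq0$, the events $|\ip{z}{u}|\geqslant\|u\|_2/4$ and $|\ip{z}{v}|\leqslant2\|v\|_2$ hold together with probability at least $1/2$. Hence $(\|u\|_2/\|v\|_2)^{1/2}\leqslant6\,\E|\ip{z}{u}/\ip{z}{v}|^{1/2}$. For a nonzero vector polynomial $p$, the scalar bound applied to $\ip{z}{p}$ thus gives
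$$
\E\big(\|\partial_ip\|_2/\|p\|_2\big)^{1/2}\leqslant18B^{1/2}\deg p .
$$
We take $p=\nabla^lq_j$ and sum over $i,j,l$, using subadditivity of the square root.
\end{proof}

\subsection{Covering by patches}

\begin{proposition}
\label{prop:chart}
If $\kappa(w^0)<\infty$, there is a patch of dimension $r\leqslant k$ whose cone contains $\Phi(w)$ for all $w\in\rb^k$ such that $\|w-w^0\|_2\leqslant n^{-C}/\kappa(w^0)$.
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.} Write $\kappa=\kappa(w^0)$. For $j\leqslant r$, we have $q_j(w^0)>0$ and $\|\nabla^lq_j(w^0)\|_2\leqslant\kappa^lq_j(w^0)$ for all $l$. By Taylor's formula, $q_j\leqslant e\,q_j(w^0)$ on the real ball of radius $1/\kappa$ around $w^0$. By \eq{schatten}, $\|W_j\|_{\rm op}\leqslant3\|W_j(w^0)\|_{\rm op}$ on this ball.

Multiply $\Phi$ by a positive constant so that $e_0=\Phi(w^0)$ is a unit vector. The matrix $(I-e_0e_0^\top)\Phi'(w^0)$ has rank $r$. Let $O$ be an orthogonal matrix of its right singular vectors, in decreasing order of singular values. Replace $\Phi$ by $w\mapsto\Phi(w^0+\tau Ow)$, where $\tau=1/(\kappa nk^{3/2})$. There are now orthonormal vectors $e_0,\dots,e_r$ and numbers $s_1,\dots,s_r>0$ such that $(I-e_0e_0^\top)\partial_j\Phi(0)$ equals $s_je_j$ for $j\leqslant r$ and zero for $j>r$.

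Put $s_j=0$ for $j>r$, and $\omega_j=s_1\cdots s_j$, with $\omega_0=1$. Then $\|W_j(0)\|_{\rm op}=\omega_j$, and $\|W_j\|_{\rm op}\leqslant3\omega_j$ on the cube $[-nk,nk]^k$ for all $j\leqslant k$.

\emph{Step 2: bounds on minors.} By Bernstein's lemma~\cite{be}, a polynomial of degree $n$ bounded by one on $[-1,1]$ is bounded by $(|\zeta|+(1+|\zeta|^2)^{1/2})^n\leqslant e^{n|\zeta|}$ at any complex $\zeta$. By duality, this also holds for operator-valued polynomials. Applying it to one variable at a time, we get $\|W_j\|_{\rm op}\leqslant9\omega_j$ on the polydisc of radius one. For $j\leqslant r$, the polynomial
$$
m_j=\ip{e_0\wedge\dots\wedge e_j}{\ \Phi\wedge\partial_1\Phi\wedge\dots\wedge\partial_j\Phi}
$$
thus satisfies $|m_j|\leqslant9\omega_j$ there, and $m_j(0)=\omega_j$. By the Schwarz lemma, $|m_j-\omega_j|\leqslant\omega_j/2$ on the polydisc $\mathcal{P}$ of radius $1/20$.

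On $\mathcal{P}$, define $F=\Phi/m_0$ and $F_a=\ip{e_a}{F}$. Then $\|F\|_2\leqslant18$ and $F_0=1$. Moreover,
$$
F\wedge F'\xi_1\wedge\dots\wedge F'\xi_j=m_0^{-j-1}W_j(\xi_1\wedge\dots\wedge\xi_j).
$$
We pair this identity with $e_0\wedge b_1\wedge\dots\wedge b_j$ and use $\ip{e_0}{F'\xi}=0$. For complex unit vectors $b_a$ and $\xi_l$, this gives
\begin{equation}
\label{eq:minors}
\big|\det\big(\ip{b_a}{F'\xi_l}\big)_{a,l=1}^j\big|\leqslant\frac{9\omega_j}{|m_0|^{j+1}},\qquad
\big|\det(\partial_lF_a)_{a,l=1}^j\big|\geqslant\frac{\omega_j}{2|m_0|^{j+1}}.
\end{equation}
The first bound holds for $j\leqslant k$ and the second for $j\leqslant r$.

Fix $1\leqslant j\leqslant k$ and put $j'=\min\{j-1,r\}$. Let $\epsilon_1,\dots,\epsilon_k$ be the canonical basis. \eq{minors} has two consequences on $\mathcal{P}$.
\begin{itemize}
\item[(i)] There is a holomorphic vector field $Z_j=\epsilon_j+\sum_{l\leqslant j'}c_{lj}\epsilon_l$ along which $F_1,\dots,F_{j'}$ are constant. By Cramer's rule, $|c_{lj}|\leqslant18$. The field is real at real points, and $Z_j(0)=\epsilon_j$.
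\item[(ii)] If $F_a'\xi=0$ for all $1\leqslant a\leqslant j'$, then $\|F'\xi\|_2\leqslant36s_j\|\xi\|_2$. Indeed, the minor of $F'$ with rows $e_1,\dots,e_{j'},b$ and columns $\epsilon_1,\dots,\epsilon_{j'},\xi$ equals $\ip{b}{F'\xi}$ times the leading minor of order $j'$, and $|m_0|\geqslant1/2$.
\end{itemize}

\emph{Step 3: a change of variables.} For $y$ in the polydisc of radius $1/(400k)$, let $\chi(y)$ be the point reached from zero by following $Z_1$ for complex time $y_1$, then $Z_2$ for time $y_2$, and so on up to $Z_k$. The total displacement in $\ell^\infty$-norm is at most $18/400$, so the path stays in $\mathcal{P}$. The map $\chi$ is holomorphic and real at real points, with $\chi(0)=0$ and $\chi'(0)=I$. By Cauchy's estimate, $\|\partial_j\chi\|_2\leqslant40k^{3/2}$ on the polydisc of radius $R=1/(800k)$.

By (i), for $a\leqslant r$ the function $F_a\circ\chi$ depends only on $y_1,\dots,y_a$. So (ii) applies to $\xi=\partial_j\chi$. On the polydisc of radius $R$, the map $\tilde\Psi=F\circ\chi$ therefore satisfies
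$$
\|\tilde\Psi\|_2\leqslant18,\qquad\|\partial_j\tilde\Psi\|_2\leqslant1440\,k^{3/2}s_j .
$$
In particular it does not depend on $y_{r+1},\dots,y_k$. Also $\tilde\Psi(0)=e_0$, and $\partial_j\tilde\Psi(0)=s_je_j$ for $j\leqslant r$.

\emph{Step 4: shrinking.} If $h$ is holomorphic and bounded by $A$ on the polydisc of radius $R$, each of its at most $k^m$ coefficients of order $m$ has norm at most $AR^{-m}$. For $\theta\leqslant R/(2k)$, the series $h_\theta=h(\theta\,\cdot)$ thus satisfies
$$
[h_\theta-h(0)]\leqslant4Ak\theta/R,\qquad[\partial_lh_\theta]\leqslant4Ak\theta/R .
$$
Take $\theta=n^{-C}$ with $C$ large. Applied to $h=\tilde\Psi$ and $h=\partial_j\tilde\Psi/s_j$, $j\leqslant r$, these bounds show that $\Psi(y)=\tilde\Psi(\theta y_1,\dots,\theta y_r,0,\dots,0)$ satisfies \eq{patch}, with $\theta s_j$ in place of $s_j$. Applied to $h=\partial_j\chi$, they show that $y\mapsto\chi(y)-y$ is $\frac12$-Lipschitz for the $\ell^\infty$-norm on $[-\theta,\theta]^k$. By the contraction principle, every $w\in[-\theta/2,\theta/2]^k$ equals $\chi(y)$ for some $y\in[-\theta,\theta]^k$. Then $\Phi(w)=m_0(w)\tilde\Psi(y)$ with $m_0(w)>0$, so $\Phi(w)$ is in the cone of $\Psi$. In the original variables, this covers the ball of radius $\tau\theta/2$.
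\end{proof}

\subsection{Main result}

We state the result for a family of models, since dictionary learning has one model for each sparsity pattern. A family with a single member gives \eq{intro}.

\begin{proposition}[Convexification of polynomial models]
\label{prop:main}
Consider a finite or countable family of nonzero polynomial maps with values in $\rb^Q$, with positive weights that add up to at most one. There is a norm $\Omega$ on $\rb^Q$ such that, for each member $\Phi$ with $k$ variables, degree at most $d$ and weight $\pi$, and for all $w\in\rb^k$,
$$
\delta(\Omega,\Phi(w))\leqslant Ck\log\big(2kd\,\kappa(w)\big)+C\log(1/\pi).
$$
If $w$ is $B$-spread and $0<\varepsilon\leqslant1$, then with probability at least $1-\varepsilon$,
$$
\delta(\Omega,\Phi(w))\leqslant Ck\log(kdB/\varepsilon)+C\log(1/\pi).
$$
The expectation of $\delta(\Omega,\Phi(w))$ satisfies the same bound with $\varepsilon=1$.
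\end{proposition}

\begin{proof}
Fix a member $\Phi$ and an integer $\ell\geqslant1$. The set $\{\kappa\leqslant2^\ell\}$ lies in the ball of radius $2^\ell$. It is thus covered by at most $(3n^C4^\ell)^k$ balls of radius $n^{-C}2^{-\ell}$ centered in the set. Proposition~\ref{prop:chart} provides a patch for each ball, to which we give the weight $\pi2^{-\ell}(3n^C4^\ell)^{-k}$. We apply Proposition~\ref{prop:norm} to all these patches, for all $\Phi$ and $\ell$. Taking the least $\ell$ with $\kappa(w)\leqslant2^\ell$ gives the first bound. The other two follow from Proposition~\ref{prop:kappa}, by the inequalities of Markov and Jensen.
\end{proof}
The proposition applies, for example, to products of several sparse matrices, to convolutional dictionaries, and to tensors of any order and rank. Three points should be noted about its scope.

\textbf{Conditioning} \hspace*{.2cm} The map $\Phi$ need not be injective, and the probabilistic bounds do not involve its coefficients. They therefore hold for $A\Phi$, for any linear operator $A$ such as a mask or a correlated design. This controls the prediction error with no restricted isometry assumption, using a norm that depends on $A$.

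\textbf{Exceptional points} \hspace*{.2cm} The first bound deteriorates near the algebraic set where $\kappa$ is infinite. We do not prove a bound on $\delta$ which is uniform over the model. With positive noise, Proposition~\ref{prop:known}(a) still covers the exceptional points, as in Proposition~\ref{prop:dictionary}(b) below.

\textbf{Computation} \hspace*{.2cm} The norm comes from separation and compactness arguments. We make no claim that it can be evaluated in polynomial time.

\subsection{Lower bounds}

The dependence on $k$ is necessary, and for $d\geqslant k$ the logarithm is necessary as well.

\begin{proposition}
\label{prop:lower}
{\rm (a)} For every polynomial map $\Phi$ and every convex $f:\rb^Q\to\rb$, we have $\delta(f,\Phi(w))\geqslant\mathop{\rm rank}\Phi'(w)$ for almost all $w$.

\noindent{\rm (b)} For all $k\geqslant1$ and $d\geqslant C$, there are a map $\Phi$ of degree $d$ in $k$ variables and a $kd^3$-spread vector $w$ such that $\E\,\delta(f,\Phi(w))\geqslant(k\log d)/C$ for every convex $f$.
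\end{proposition}

\begin{proof}
(a) The function $f\circ\Phi$ is locally Lipschitz, hence differentiable at almost every $w$. At such a point, each $g\in\partial f(\Phi(w))$ satisfies $\Phi'(w)^\top g=\nabla(f\circ\Phi)(w)$. The subdifferential thus lies in an affine space whose codimension is the rank of $\Phi'(w)$.

(b) Let $T=(T_1,\dots,T_d)$ be the Chebyshev polynomials, and let $\Phi(w)=(T(w_1),\dots,T(w_k))$. By discrete orthogonality, the values of $T$ at the $d+1$ roots of $T_{d+1}$ are at mutual distance $(d+1)^{1/2}$. Split $z$ into $k$ blocks $z_i\in\rb^d$. Let $w_i'$ be the root that maximizes $\ip{z_i}{T}$, shifted within $[-1,1]$ by an independent amount uniform in $[0,d^{-3}]$. Then $w'$ is $kd^3$-spread. The shift moves $T$ by at most one, because $|T_j'|\leqslant d^2$ on $[-1,1]$. For large $d$, Sudakov's inequality gives $\E\ip{z}{\Phi(w')}\geqslant k(d\log d)^{1/2}/C$.

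Let $w$ be a copy of $w'$, independent of $z$ and $w'$. Put $x=\Phi(w)$ and $x'=\Phi(w')$, and let $g$ be the projection of $z$ on $\partial f(x)$. We have $\E\ip{z}{x}=0$ and $\E\ip{g}{x'-x}\leqslant\E(f(x')-f(x))=0$. Therefore
$$
\E\ip{z}{x'}\leqslant\E\ip{z-g}{x'-x}\leqslant2(kd)^{1/2}\big(\E\,\delta(f,x)\big)^{1/2},
$$
and the claim follows.
\end{proof}

\section{Sparse matrix factorizations}
\label{sec:dictionary}

\subsection{One norm for all dictionary sizes and sparsity patterns}

\begin{proposition}
\label{prop:dictionary}
For all $N$ and $P$, there is a norm $\Omega$ on $\rb^{N\times P}$ with the following properties. Let $M\geqslant1$, and let $U\in\rb^{N\times M}$ be supported on any fixed set of $K\geqslant1$ entries.

\noindent{\rm (a)} If these $K$ entries and the entries of $V\in\rb^{P\times M}$ form a $B$-spread vector, then with probability at least $1-\varepsilon$,
$$
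\delta(\Omega,UV^\top)\leqslant C(K+MP)\log(NMPB/\varepsilon).
$$
{\rm (b)} Let $X_0\in\rb^{N\times P}$ and $\sigma>0$ be arbitrary. For every such $U$ and every $V$ with unit columns, the estimator in \eq{prox} with $f=\Omega$ satisfies
$$
\E\|\hat X-X_0\|_F^2\leqslant\|UV^\top\!-X_0\|_F^2+C\sigma^2(K+MP)\log\big(NMP(2+\|U\|_F/\sigma)\big).
$$
\end{proposition}

\begin{proof}
For each $M$ and each support, $(U,V)\mapsto UV^\top$ is a quadratic map in $K+MP$ variables. We give it the weight $2^{-M}(2NM)^{-K}$. These weights add up to at most one, and (a) follows from Proposition~\ref{prop:main}.

For (b), we may take $\sigma=1$ by homogeneity. Add to each parameter an independent variable, uniform in $[-\rho,\rho]$, where $\rho^{-2}=P(1+\|U\|_F^2)$. The perturbed product $X$ has mean $UV^\top$, and $\E\|X-UV^\top\|_F^2\leqslant K+1$. The perturbed parameters are $B$-spread with $B$ polynomial in $NMP(2+\|U\|_F)$. It remains to apply Proposition~\ref{prop:known}(a) at $X$ and to average over $X$.
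\end{proof}
By Proposition~\ref{prop:known}, part (a) gives denoising at all noise levels. It also gives exact recovery of $UV^\top$ from that order of Gaussian measurements, with no knowledge of $V$, $M$ or $K$. When the rows of $U$ have $S$ nonzero entries, the worst-case error of any estimator is at least a constant times $\sigma^2\min\{NS\log(eM/S)+MP,\,NP\}$ \cite[Theorem 3 and Remark 2]{klopp}. Our bounds match this up to the logarithm whenever $NS+MP\leqslant NP$.

Part (a) covers the simulation model of~\cite{bmp}, in which the coefficients are standard Gaussian and the columns of $V$ are uniform on the sphere. Indeed, condition on the support. Then multiply each column of $V$, and divide the matching column of $U$, by an independent factor with a fixed smooth density supported in $[1,2]$. The product is unchanged, and the parameters have a density with $\int|\partial_i\varphi|\leqslant C(N+P)$. We may thus take $B=CNMP$.

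\subsection{Links with decomposition norms}

For $\nu\in[0,1]$, let $\|u\|_\nu^2=(1-\nu)\|u\|_1^2+\nu\|u\|_2^2$. The sparse decomposition norm $\|X\|_D$ of~\cite{bmp} is the infimum of $\sum_m\|u_m\|_\nu\|v_m\|_2$ over all decompositions $X=\sum_mu_mv_m^\top$. The same paper bounds it from below by the tractable norm
$$
\|X\|_{\rm sdp}=\inf_{A\succ0}\ \frac{1-\nu}2\sum_{i,j}|A_{ij}|+\frac\nu2\tr A+\frac12\tr X^\top A^{-1}X .
$$
Both norms fail when one dictionary element is frequent and the others are rare. Let $2\leqslant M\leqslant P$ and $M<N$. Let $u_1$ be the indicator vector of the first $N-M+1$ rows, and let $u_2,\dots,u_M$ be the indicators of the remaining single rows. Put $X_0=\sum_mu_mv_m^\top$, where the $v_m$ are orthonormal.

\begin{proposition}
\label{prop:failure}
Let $\nu\in[0,1]$ and $\lambda\geqslant0$, and let $f$ be either $\|\cdot\|_D$ or $\|\cdot\|_{\rm sdp}$. If $\|X-X_0\|_F\leqslant N^{-3/2}/4$, then $\delta(\lambda f,X)\geqslant(N-M)(M-1)/32$.
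\end{proposition}

\begin{proof}
Let $G_0=\sum_m\|u_m\|_\nu\,u_mv_m^\top/\|u_m\|_2^2$. Then $G_0G_0^\top=\sum_m(1-\nu+\nu/\|u_m\|_2^2)u_mu_m^\top$, so $\tr G_0^\top AG_0\leqslant(1-\nu)\sum_{i,j}|A_{ij}|+\nu\tr A$ for all $A\succ0$. It follows that $f(X_0)\geqslant\|X_0\|_{\rm sdp}\geqslant\tr G_0^\top X_0=\sum_m\|u_m\|_\nu$. Decomposing by rows also gives $f(X-X_0)\leqslant N^{1/2}\|X-X_0\|_F\leqslant1/(4N)$.

Let $G\in\partial f(X)$. We have $\|G^\top u\|_2\leqslant\|u\|_\nu$ for all $u$, and $\tr G^\top X_0\geqslant f(X_0)-2f(X-X_0)$. Hence $\|G^\top u_m\|_2\geqslant\|u_m\|_\nu-1/(2N)$ for each $m$. The indices $m\geqslant2$ give $\|G\|_F^2\geqslant(M-1)/4$.

Let $\Pi$ be the orthogonal projection on the vectors that are supported on the support of $u_1$ and orthogonal to $u_1$. It has rank $N-M$. A unit vector $h$ in its range satisfies $\|u_1\pm h\|_\nu^2=\|u_1\|_\nu^2+\nu$. By the parallelogram identity and $\|u_1\|_\nu\leqslant N$,
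$$
\|G^\top h\|_2^2\leqslant\nu+\|u_1\|_\nu^2-\|G^\top u_1\|_2^2\leqslant2 .
$$
Thus $\|\Pi G\|_F^2\leqslant2P$. By the triangle inequality and \eq{talagrand},
$$
\delta(\lambda f,X)^{1/2}\geqslant\max\Big\{\big((N-M)P\big)^{1/2}-\lambda(2P)^{1/2},\ \ \lambda(M-1)^{1/2}/2\Big\}.
$$
We use the first term if $\lambda^2\leqslant(N-M)/8$, and the second otherwise.
\end{proof}
Now perturb each of the $N+MP$ parameters of $X_0$ by an independent uniform variable of size at most $(NP)^{-3}$. Propositions~\ref{prop:dictionary}(a) and~\ref{prop:failure} both apply to the resulting matrix. For $M=P=N^{1/2}$, the decomposition norms have effective dimension at least of order $N^{3/2}=NP$, which is the order obtained with no denoising at all. The norm $\Omega$ has effective dimension $O(N\log N)$ with probability at least $1-1/N$.

\section{Conclusion}

We have shown that dictionary learning, like every polynomial model, has a convex formulation whose accuracy at typical points is within a logarithmic factor of its number of parameters, down to zero noise. The $\ell^1$-$\ell^2$ decomposition norms can lose a polynomial factor on the same matrices, even when they are computed exactly. That loss is therefore due to the choice of norm, and not to convexity.

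Three questions remain open. We do not know whether a bound of order $k\log kd$ can hold at all points of a polynomial model simultaneously; this would seem to require control of its singularities. We do not know whether the factor $\log k$ is needed for maps of bounded degree. Finally, it would be useful to identify the models for which such a norm can be computed efficiently.

\end{document}
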